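\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Vs}{V^{\mathrm{str}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
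\DeclareMathOperator*{\argmax}{arg\,max}

\title{What Should We Recommend in Bandits with Noncompliance?\\
\large Staircase Designs and Treatment Learning under Approximate Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who can only recommend treatments recovers their effects by inverting a compliance matrix. The inversion assumes that effects are the same across compliance types, which is at best approximately true. We ask which sets of $K$ recommendations for $K$ treatments tolerate a small violation of this assumption, however weak the instruments are.

When units choose by additive random utility, exactly one design does, up to relabeling, scale, and a common shift. It is the \emph{staircase}, which recommends the lists $\{1\},\{1,2\},\dots,\{1,\dots,K\}$. Under a staircase, every instrumental-variable contrast is an average of chains of complier effects, and heterogeneity of size $\eps$ causes bias at most $(K-1)\eps$. Under every other square design, including naming one treatment at a time when $K\ge3$, arbitrarily small heterogeneity can make a treatment that is worst for every compliance type look best, and no amount of data reveals the error. As $\eps\to0$, the constant $K-1$ is optimal among designs with any number of recommendations. No collection of lists shorter than $\lfloor K/2\rfloor$ is stable. Run on a staircase, the BRACE algorithm identifies the best treatment policy whenever the policy gap exceeds $(K-1)\eps$, without knowing $\eps$ or the strength of the instruments.
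\end{abstract}

\section{Introduction}

In a bandit with noncompliance, the learner issues a recommendation $Z$ and someone else picks the treatment $X$. A clinician weighs the advice against what she sees in the patient, or a student weighs a voucher against his own tastes. A learner who wants to know which treatment would be best under direct assignment must undo this choice. The usual method is instrumental-variable (IV) inversion. If $P$ is the matrix of treatment probabilities under each recommendation and $g$ is the vector of mean rewards, the learner reports $P^{-1}g$.

Kallus~\cite{kallus2018} brought this method to bandits. Della Penna~\cite{brace} guards it against weak instruments with BRACE, an algorithm that inverts an estimate of $P$ only once the estimate is accurate enough. Both rely on \emph{homogeneity}: mean treatment effects do not vary with the way a unit responds to recommendations. Della Penna also shows that private information can make a recommendation better than every treatment, notes that homogeneity generally fails in that case, and examines weak identification and homogeneity failure in separate benchmark scenarios.

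This paper is about what happens when the two difficulties meet. If homogeneity fails by $\eps$, the immediate bound on the bias of inversion is $L\eps$, where $L=\norm{P^{-1}}_\infty$. With two treatments and no defiers, the factor $L$ is unnecessary, since the IV contrast is an average effect among compliers~\cite{imbens1994}. With three treatments the factor is real. Recommending a treatment that almost nobody accepts amounts to leaving the clinician alone. Inversion credits the value of her discretion to that treatment, divided by its small take-up rate.

\subsection*{Robustness as Design Choice}

The learner cannot choose the population, but it can choose what the recommendations say. Square inversion needs $K$ recommendations. It does not need each of them to name a single treatment. We therefore ask whether some other set of $K$ recommendations removes the factor $L$ for every population at once.

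The answer is to make the recommendations cumulative. Recommendation $z$ endorses treatments $1,\dots,z$ equally, for instance through one voucher valid for any of them. Each step up this staircase can move a unit only into the newly endorsed treatment. Endorsing everything is the same as endorsing nothing, so the steps close into a cycle. The cycle forces a cancellation within each unit, and the cancellation controls the bias.

We prove four groups of results.
\begin{enumerate}[leftmargin=2em]
\item Under a staircase, every IV contrast is a convex combination of sums of complier effects along paths between the two treatments (Theorem~\ref{thm:chain}). This extends the Imbens--Angrist theorem to $K$ unordered treatments with no restriction on the distribution of preferences or effects. It gives the bias bound $(K-1)\eps$.
\item The staircase is the only square design whose worst-case error vanishes with $\eps$. For every other square design, and every estimator, that error is at least $1/2$ for all $\eps>0$ (Theorem~\ref{thm:main}).
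\item On a staircase, the inference and identification guarantees of BRACE survive approximate homogeneity, with a loss that does not involve $L$ (Theorem~\ref{thm:brace}).
\item Extra recommendations cannot improve the constant $K-1$, and short lists cannot restore stability however many are used (Theorem~\ref{thm:extra}).
\end{enumerate}

\section{Related Literature}
\label{sec:related}

\paragraph{Bandits with noncompliance.}
We take the model, the treatment-learning objective, and the algorithm from Della Penna~\cite{brace}, who builds on Kallus~\cite{kallus2018}. The structural guarantees in~\cite{brace} assume exact homogeneity and a given recommendation channel. Its simulations show that an additional recommendation can repair weak identification. Section~\ref{sec:extra} asks the corresponding question about bias.

\paragraph{IV with several treatments.}
It is well known that IV coefficients for three or more unordered treatments mix the effects of different treatments. Behaghel, Cr\'epon, and Gurgand~\cite{behaghel2013} and Kirkeboen, Leuven, and Mogstad~\cite{kirkeboen2016} recover local effects by restricting substitution or observing next-best alternatives. Bhuller and Sigstad~\cite{bhuller2024} give necessary and sufficient conditions for two-stage least squares to average the intended effects with nonnegative weights. Heinesen et al.~\cite{heinesen2022} express the three-treatment bias through shares of response types and differences in their effects. These are the closest results to ours. They condition on the composition of the population, while our bound holds for every random-utility population with an invertible first stage. We obtain this by allowing an effect to be assembled from a chain of comparisons. Nibbering, Oosterveen, and Silva~\cite{nibbering2026} study clustered treatments, and Bengtsson and Engstr\"om~\cite{bengtsson2026} interpret the IV coefficient as a policy effect under capacity constraints.

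\paragraph{Incentives and monotonicity.}
The additive choice model is standard~\cite{huv2008,lee2020}. Heckman, Urzua, and Vytlacil~\cite{huv2008} show that shifting the utility of one option identifies its effect against the next-best alternative. This is the one-element case of Lemma~\ref{lem:cut}. Nested incentives are also not new: Pinto~\cite{pinto2017} links monotonic incentives to the unordered monotonicity of Heckman and Pinto~\cite{heckman2018}. Goff~\cite{goff2024} characterizes when local effects are point identified without restrictions on outcomes. To our knowledge, the chain representation, the uniform bias bound, and the uniqueness of the staircase are new.

\paragraph{Design of encouragement experiments.}
Kaji~\cite{kaji2026} proposes a multi-arm trial design aimed at local average treatment effects. For a binary treatment, \cite{design2026} chooses encouragement levels to narrow identified sets. Our criterion is continuity of the population effects in the amount of heterogeneity, uniformly over instrument strength.

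\paragraph{Bounds that do not depend on weights.}
Stewart~\cite{stewart1989} proved that weighted least-squares solutions are bounded independently of the weights. For resistor networks, this reflects the fact that a unit current is an acyclic flow~\cite{doyle1984}. The proof of Theorem~\ref{thm:chain} borrows that idea. A compliance matrix has no symmetry in general, and it is the design that supplies an acyclic flow.

\section{Private Discretion and the Misattributed Advantage}
\label{sec:model}

We suppress contexts until Section~\ref{sec:brace}. There are $K\ge2$ treatments, indexed by $[K]$. We write $e_x$ for a basis vector, $\one_T$ for the indicator vector of a set, and $\osc(f)=\max f-\min f$. The notation $f\equiv f'$ means that $f-f'$ is a constant vector.

A \emph{design} is a finite set $\Z$ of at least $K$ recommendations, with incentive vectors $v(z)\in\R^K$ such that $v(z)\not\equiv v(z')$ for $z\ne z'$. It is \emph{square} if $|\Z|=K$. Recommending a list $A\subseteq[K]$ corresponds to the vector $\one_A$. The \emph{one-at-a-time} design has $v(z)=e_z$.

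\begin{assumption}[Private discretion]\label{asm:choice}
Each unit has hidden preferences $U\in\R^K$ and a hidden deference $B>0$. Under recommendation $z$ it takes
\[
C(z)=\argmax_{x\in[K]}\,\{U_x+B\,v_x(z)\},
\]
with ties resolved toward the smallest index. The joint law of $(U,B)$ and the potential rewards $Y(1),\dots,Y(K)\in[0,1]$ is arbitrary.
\end{assumption}

Assumption~\ref{asm:choice} is maintained throughout, and such a joint law is called an \emph{environment}. Units are independent draws from it. The learner picks $Z$ without seeing the hidden variables and observes $X=C(Z)$ and $Y=Y(X)$. The map $C$ is the unit's \emph{compliance type}. Define
\[
P_{zx}=\Pbb(C(z)=x),\quad g_z=\E[Y(C(z))],\quad \mu_x=\E[Y(x)],\quad m_c(x)=\E[Y(x)\mid C=c].
\]
When $P$ is square and invertible, the IV estimand is $\beta=P^{-1}g$.

\begin{assumption}[$\eps$-homogeneity]\label{asm:hom}
For every type $c$ of positive probability, the vector $\xi_c=m_c-\mu$ satisfies $\osc(\xi_c)\le\eps$.
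\end{assumption}

In words, each type's mean effect of one treatment against another is within $\eps$ of the population effect. The case $\eps=0$ is Assumption~4.1 of~\cite{brace}. One may instead impose the bound conditionally on $(U,B)$, which makes it independent of the design. That version implies Assumption~\ref{asm:hom}, and all our counterexamples can be chosen to satisfy it.

Since $g_z=\E[m_C(C(z))]$, the bias $h=\beta-\mu$ solves
\begin{equation}\label{eq:bias}
(Ph)_z=\E[\xi_C(C(z))]\qquad\text{for all }z.
\end{equation}
As $\E[\xi_C(1)]=0$, the right side is at most $\eps$ in absolute value. Hence $\norm h_\infty\le L\eps$. The usual design attains this order.

\begin{proposition}[Discretion is credited to a useless treatment]\label{prop:example}
For every $\eps\in(0,1/2]$ there is an $\eps$-homogeneous environment with $K=3$ and $\mu=(\frac12,\frac12,0)$ in which the one-at-a-time design gives $\beta=(\frac12,\frac12,1)$ and $L=1+4/\eps$. In the same environment, the lists $\{1\},\{1,2\},\{1,2,3\}$ give $\beta=(\frac12,\frac12+\eps,0)$.
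\end{proposition}

\begin{proof}
Let $B=1$ and $\eta=\eps/(2+\eps)$. Take the following three classes of units. The last two columns show $(C(1),C(2),C(3))$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ccccc}
\text{mass}&U&\text{mean rewards}&\text{one at a time}&\text{nested lists}\\ \hline
(1-\eta)/2&(\frac12,0,-2)&(\frac{1+\eps}2,\frac{1-\eps}2,0)&(1,2,1)&(1,1,1)\\
(1-\eta)/2&(0,\frac12,-2)&(\frac{1-\eps}2,\frac{1+\eps}2,0)&(1,2,2)&(1,2,2)\\
\eta&(\frac14,0,\frac12)&(\frac12,\frac12,0)&(1,2,3)&(1,1,3)
\end{array}
\]
In the first design, everyone follows recommendations $1$ and $2$, so $\beta_1=\beta_2=1/2$. The third equation reads $(1-\eta)(1+\eps)/2=(1-\eta)/2+\eta\beta_3$, which gives $\beta_3=1$. The third row of $P^{-1}$ has $\ell_1$ norm $(2-\eta)/\eta=1+4/\eps$.

In the second design $\beta_1=1/2$. The step from the first list to the second moves only the second class, so $\beta_2-\beta_1=\eps$. The next step moves only the third class, so $\beta_3-\beta_1=-1/2$.
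\end{proof}

In this example, recommending treatment $3$ alone earns $(1+\eps)/(2+\eps)>1/2$. This is an operational advantage in the sense of~\cite{brace}, and inversion mistakes it for a treatment effect.

An analyst could catch this particular error by noticing that treatment $3$ never succeeds. To cover all uses of the data, call two environments \emph{equivalent} if they induce the same law of $(X,Y)$ under every recommendation. No algorithm, adaptive or not, can distinguish equivalent environments.

\begin{definition}[Stability]
For a given design, let
\[
\omega(\eps)=\tfrac12\sup\,\bigl|(\mu_x-\mu_y)-(\mu'_x-\mu'_y)\bigr|,
\]
where the supremum is over treatments $x,y$ and pairs of equivalent $\eps$-homogeneous environments whose common matrix $P$ has rank $K$. The design is \emph{stable} if $\omega(\eps)\to0$ as $\eps\to0$.
\end{definition}

Thus $\omega(\eps)$ is the worst-case error of the best estimator of treatment effects with unlimited data. Every design has $\omega(0)=0$, because $g=P\mu$ under exact homogeneity.

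\section{Staircase Designs and Identification}
\label{sec:staircase}

\begin{definition}[Staircase]
A square design is a \emph{staircase} if, after relabeling treatments and recommendations, $\Z=[K]$ and
\[
v(z)\equiv v_0+b\,(e_1+\dots+e_z)\qquad\text{for some }v_0\in\R^K\text{ and }b>0.
\]
\end{definition}

In this section the design is a staircase, and recommendations are indexed modulo $K$. Then $v(z)-v(z-1)\equiv b\,e_z$ for every $z$, including $z=1$. Adding a constant to all scores changes no choice, and raising the score of $z$ can change a choice only to $z$. So every type satisfies
\begin{equation}\label{eq:cycle}
c(z)\in\{z,\ c(z-1)\}\qquad\text{for all }z\text{ modulo }K.
\end{equation}
This is the only property of behavior used in this section. Let $R_c$ be the set of treatments that type $c$ takes under some recommendation.

\begin{lemma}[Cut identity]\label{lem:cut}
For each type $c$ and each $T\subseteq[K]$, there is a set $D_c(T)$ of pairs $(j,i)$, with $j\in R_c\setminus T$ and $i\in R_c\cap T$, such that for every $f\in\R^K$,
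\[
\sum_{z\in T}\bigl[f(c(z))-f(c(z-1))\bigr]=\sum_{(j,i)\in D_c(T)}\bigl[f(i)-f(j)\bigr].
\]
Its size is the number of $z\in T$ with $c(z)=z$ and $c(z-1)\notin T$. If $P$ is invertible and $\emptyset\ne T\ne[K]$, then $\E|D_C(T)|>0$.
\end{lemma}

\begin{proof}
If $c$ is constant, take $D_c(T)=\emptyset$. Otherwise each $i\in R_c$ is entered at some step of the cycle, and by~\eqref{eq:cycle} this can only be step $i$. So $c$ visits the elements of $R_c$ once each, in cyclic order. The summand on the left is zero for $z\notin R_c$. For $z\in R_c$ it is $f(z)-f(z^-)$, where $z^-$ is the cyclic predecessor of $z$ in $R_c$.

If $R_c\subseteq T$, the sum telescopes to zero and we take $D_c(T)=\emptyset$. Otherwise split $R_c\cap T$ into maximal runs of consecutive elements of $R_c$. Each run telescopes to $f(i)-f(j)$, where $i$ is its last element and $j\notin T$ precedes its first. These pairs form $D_c(T)$, and counting first elements gives its size.

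If $D_C(T)$ is empty almost surely, then $R_C$ lies inside $T$ or inside its complement. In that case $P\one_T=\lambda\one=P(\lambda\one)$ for some $\lambda$, so $P$ is singular.
\end{proof}

Summing the steps in $T$ therefore acts like a monotone instrument for the whole set $T$. Movements inside $T$ cancel, and every remaining movement enters $T$. The $K$ recommendations supply such an instrument for all $2^K-2$ proper sets.

\begin{theorem}[IV contrasts are chains of complier effects]\label{thm:chain}
Let the design be a staircase, let $P$ be invertible, and fix $x\ne y$. There are weights $\psi_c(j,i)\ge0$, which vanish unless $i,j\in R_c$, and a random path $y=J_0,J_1,\dots,J_N=x$ of distinct treatments, such that
\[
\beta_x-\beta_y=\E\sum_{k=1}^N\tau(J_{k-1},J_k),
\qquad
\tau(j,i)=\frac{\E\bigl[\psi_C(j,i)\,(Y(i)-Y(j))\bigr]}{\E[\psi_C(j,i)]}.
\]
The weights and the law of the path do not depend on the rewards. The mean length $\ell_{xy}=\E N\in[1,K-1]$ is determined by $P$:
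\begin{equation}\label{eq:length}
\ell_{xy}=\sum_{z}\sum_{d\ne z}(P_{z-1,d}-P_{zd})\,(\phi_z-\phi_d)_+,
\qquad
\phi_z-\phi_{z+1}=(P^{-1})_{xz}-(P^{-1})_{yz}.
\end{equation}
\end{theorem}

\begin{proof}
The rows of $P^{-1}$ sum to one, so the cyclic equations for $\phi$ have a solution. Normalize it by $\min\phi=0$. Summation by parts gives, for every $f\in\R^K$,
\begin{equation}\label{eq:parts}
f_x-f_y=\sum_z\phi_z\bigl[(Pf)_z-(Pf)_{z-1}\bigr].
\end{equation}
Let $T_t=\{z:\phi_z>t\}$ and $\psi_c(j,i)=\int_0^\infty\I\{(j,i)\in D_c(T_t)\}\,dt$. Integrating Lemma~\ref{lem:cut} over $t$ gives
\begin{equation}\label{eq:layer}
\sum_z\phi_z\bigl[f(c(z))-f(c(z-1))\bigr]=\sum_{j,i}\psi_c(j,i)\,[f(i)-f(j)].
\end{equation}

Put $F(j,i)=\E[\psi_C(j,i)]$. For deterministic $f$, the expectation of~\eqref{eq:layer} together with~\eqref{eq:parts} shows that $\sum_{j,i}F(j,i)(f_i-f_j)=f_x-f_y$. So $F$ is a nonnegative unit flow from $y$ to $x$. It is acyclic, since $F(j,i)>0$ implies $\phi_i>\phi_j$. Repeatedly subtracting the largest possible multiple of a path writes such a flow as a mixture of paths from $y$ to $x$. Under this mixture, edge $(j,i)$ is used with probability $F(j,i)$.

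Now apply~\eqref{eq:parts} with $f=\beta$, and apply~\eqref{eq:layer} to each unit with $f=Y(\cdot)$. This gives
\[
\beta_x-\beta_y=\sum_z\phi_z(g_z-g_{z-1})=\sum_{(j,i):\,F(j,i)>0}F(j,i)\,\tau(j,i),
\]
which is the claimed representation. Finally,
\[
\E N=\sum_{j,i}F(j,i)=\int_0^\infty\E|D_C(T_t)|\,dt
=\sum_z\sum_{d\ne z}\Pbb\bigl(C(z-1)=d,\ C(z)=z\bigr)(\phi_z-\phi_d)_+ .
\]
By~\eqref{eq:cycle}, the last probability equals $P_{z-1,d}-P_{zd}$.
\end{proof}

No homogeneity was used. For $K=2$ the path has one edge, and the statement is the Imbens--Angrist theorem.

\begin{proposition}[Bias does not depend on instrument strength]\label{prop:bias}
Let the design be a staircase, let $P$ be invertible, and let Assumption~\ref{asm:hom} hold. Then $h=\beta-\mu$ satisfies
\[
|h_x-h_y|\le\ell_{xy}\,\eps\le(K-1)\eps\quad\text{for all }x\ne y,
\qquad
\norm h_\infty\le(K-1)\eps .
\]
\end{proposition}

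\begin{proof}
Each $\tau(j,i)$ is within $\eps$ of $\mu_i-\mu_j$, and these differences telescope along a path. This proves the first claim.

For the second, sort the coordinates of $h$ and let $T$ be a proper top segment. By~\eqref{eq:bias}, $\E[(h-\xi_C)(C(z))]=0$ for all $z$. Lemma~\ref{lem:cut} with $f=h-\xi_C$ gives
\[
0\ \ge\ \Bigl(\min_T h-\max_{T^c}h-\eps\Bigr)\,\E|D_C(T)|.
\]
So consecutive sorted coordinates differ by at most $\eps$. Let $x$ be the top index and $j$ the bottom one. Then $h_x-h_y\le(K-2)\eps+\eps\,\I\{y=j\}$ for all $y$. For any $z$, we also have $(Ph)_z=\E[\xi_C(C(z))-\xi_C(j)]\le\eps(1-P_{zj})$. Therefore
\[
h_x=\sum_yP_{zy}(h_x-h_y)+(Ph)_z\le(K-1)\eps .
\]
The lower bound is symmetric.
\end{proof}

\begin{remark}[What the behavioral assumption requires]
Property~\eqref{eq:cycle} also holds when recommendation $z$ restricts a unit with fixed preferences to the menu $\{1,\dots,z\}$. It can fail at $z=1$ if endorsing every treatment changes a unit's ranking, as when its deference varies across treatments. It has the testable implication $P_{z-1,d}\ge P_{zd}$ for $d\ne z$.
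\end{remark}

\section{The Only Stable Square Design}
\label{sec:unique}

For the converse we need to know how rich the set of types is. Let $C_u$ be the type generated by $U/B=u$, and let $\Cc$ be the finite set of all types. Each type is generated by a nonempty open set of vectors $u$, because replacing $u_x$ by $u_x-tx$ for small $t>0$ resolves all ties strictly and in the same way. Let $\Cc_T$ be the set of types that only take treatments in $T$. Let $M_c$ be the matrix with entries $\I\{c(z)=x\}$, so that a distribution $p$ on $\Cc$ has compliance matrix $P(p)=\sum_cp_cM_c$.

Any $p$ and any vectors $m_c\in[0,1]^K$ can be realized with binary rewards and one value of $(U,B)$ for each type. Two such environments are equivalent exactly when they share $P$ and the matrix
\[
Q=\sum_cp_cM_c\diag(m_c),\qquad\text{that is,}\qquad Q_{zx}=\Pbb(X=x,\,Y=1\mid Z=z).
\]

\begin{lemma}[Spanning properties]\label{lem:span}
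For every design the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $x\in T$, the functions $z\mapsto\I\{c(z)=x\}$ with $c\in\Cc_T$ span all functions of $z$ that depend only on the restriction of $v(z)$ to $T$ modulo constants.
\item The matrices $M_c$ span all $|\Z|\times K$ matrices whose row sums are equal.
\item The matrix $P(p)$ has rank $K$ for a dense set of distributions $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Make $u_j$ very negative for $j\notin T$. Apart from finitely many values of each threshold $u_y-u_x$,
\[
\I\{C_u(z)=x\}=\prod_{y\in T\setminus\{x\}}\I\{v_x(z)-v_y(z)>u_y-u_x\}.
\]
The thresholds can be chosen freely. Taking a difference in each of them produces the indicator of a small box. Such boxes isolate each of the finitely many points $(v_x(z)-v_y(z))_{y\in T\setminus\{x\}}$.

(ii) Let $G$ be orthogonal to every $M_c$, so that $\sum_zG_{z,C_u(z)}=0$ for all $u$. Fix $z_0$ and $x\ne y$. Set $u_y=0$, and let $u_x$ increase through the value $v_y(z_0)-v_x(z_0)$. Apart from finitely many values of each remaining $u_j$, the only choices that change move from $y$ to $x$. They occur exactly at those $z$ with
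\[
v_x(z)-v_y(z)=v_x(z_0)-v_y(z_0),\qquad v_y(z)-v_j(z)>u_j\quad\text{for all }j\ne x,y.
\]
So $G_{zx}-G_{zy}$ sums to zero over these $z$. Differencing in the $u_j$ isolates $z_0$, and hence $G_{z_0x}=G_{z_0y}$. Each row of $G$ is therefore constant, and the constants sum to zero. Such a $G$ is orthogonal to every matrix with equal row sums.

(iii) Some matrix with equal row sums has rank $K$. By (ii), some $K\times K$ minor of $\sum_cp_cM_c$ is a nonzero homogeneous polynomial in $p$. It cannot vanish on a relatively open part of the simplex.
\end{proof}

Say that a design \emph{isolates} treatment $x$ if $v(z)-v(z')\equiv b\,e_x$ for some $z,z'$ and some $b\ne0$.

\begin{lemma}[Isolation forces a staircase]\label{lem:geometry}
A square design that isolates every treatment is a staircase.
\end{lemma}

\begin{proof}
For each $x$, join one pair of recommendations that isolates $x$. The resulting multigraph has $K$ vertices and $K$ edges, so it contains a cycle. Summing differences around the cycle gives $\sum_xb_xe_x\equiv0$, where $x$ ranges over its edge labels and each $b_x\ne0$. This forces the cycle to use all $K$ labels, with all $b_x$ equal. Orient it so that the common value is positive, and number the treatments and recommendations along it.
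\end{proof}

\begin{proposition}[Undetectable reversal]\label{prop:fragile}
Suppose that a design does not isolate $x$. Let $\alpha\in[0,1]$, $\gamma\in(0,1)$, and $\theta$ satisfy $\gamma+\theta\in[0,1]$ and $\alpha-\theta\in[0,1]$. For every $\eps>0$ there is a type distribution $p$, not depending on $\theta$, such that $P(p)$ has rank $K$ and the following two environments on $p$ are equivalent:
\begin{enumerate}[leftmargin=2em]
\item the homogeneous one with $m_c(x)=\alpha$ and $m_c(y)=\gamma$ for all $c$ and all $y\ne x$;
\item an $\eps$-homogeneous one with $|m_c(x)-m_c(y)-\theta|\le\eps$ for all $c$ and all $y\ne x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T=[K]\setminus\{x\}$. Since $x$ is not isolated, the restrictions of the vectors $v(z)$ to $T$ are distinct modulo constants. Given a small $\eta>0$, use Lemma~\ref{lem:span}(iii) to choose $p$ of rank $K$ with $p_c\ge1/(2|\Cc_T|)$ on $\Cc_T$ and total mass at most $\eta$ elsewhere. By Lemma~\ref{lem:span}(i), for each $y\in T$ we can solve
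\[
\sum_{c\in\Cc_T}p_c\,r_c(y)\,\I\{c(z)=y\}=(\gamma-\alpha+\theta)\sum_{c\notin\Cc_T}p_c\,\I\{c(z)=y\}\qquad\text{for all }z.
\]
The right side is at most $\eta$ in absolute value. A fixed right inverse of this linear system in the unknowns $p_cr_c(y)$ gives $|r_c(y)|\le\kappa\eta$, where $\kappa$ depends only on the design.

Define the second environment, for $y\in T$, by
\[
\bigl(m_c(x),\,m_c(y)\bigr)=
\begin{cases}
(\gamma+\theta,\ \gamma+r_c(y)),&c\in\Cc_T,\\
(\alpha,\ \alpha-\theta),&c\notin\Cc_T.
\end{cases}
\]
Types in $\Cc_T$ never take $x$, so $Q_{zx}=\alpha P_{zx}$. The choice of $r$ gives $Q_{zy}=\gamma P_{zy}$. The two environments are therefore equivalent. Modulo constants, every $m_c$ is within $\kappa\eta$ of $\theta e_x$ in the supremum norm, so $\osc(\xi_c)\le4\kappa\eta$. It remains to take $\kappa\eta\le\min(\eps/4,\gamma,1-\gamma)$, which also keeps all means in $[0,1]$.
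\end{proof}

\begin{theorem}[Classification of square designs]\label{thm:main}
For a square design, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The design is a staircase.
\item The design is stable.
\item $\omega(\eps)\le(K-1)\eps$ for every $\eps>0$.
\item In every environment with invertible $P$, a treatment that has strictly the lowest mean reward for every compliance type does not maximize $\beta$.
\end{enumerate}
If these fail, then $\omega(\eps)\ge1/2$ for every $\eps>0$.
\end{theorem}

\begin{proof}
Equivalent environments share $\beta$, so Proposition~\ref{prop:bias} shows that (a) implies (c). Clearly (c) implies (b).

Assume (a), and let $x$ be strictly worst for every type. Apply Lemma~\ref{lem:cut} with $T=\{x\}$. Taking $f=m_C$ gives $g_x-g_{x-1}<0$. If $x$ maximized $\beta$, taking $f=\beta$ would give $g_x-g_{x-1}\ge0$. So (d) holds.

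If (a) fails, Lemma~\ref{lem:geometry} provides a treatment $x$ that is not isolated. Apply Proposition~\ref{prop:fragile} with $\alpha=\gamma=1/2$, with $\theta=\pm1/2$, and with any tolerance $\eps'\le\eps$. The two resulting environments are equivalent to the same homogeneous one, so $\omega(\eps)\ge1/2-\eps'$. Letting $\eps'\to0$ proves the last claim and refutes (b). Finally take $\alpha=2/3$, $\gamma=1/3$, $\theta=-1/3$, and a tolerance below $1/3$. Then $x$ uniquely maximizes $\beta$ and is strictly worst for every type. This refutes (d).
\end{proof}

\begin{remark}[Certification does not prevent the reversal]
For $K\ge3$, neither the one-at-a-time design nor its control-arm variant $\{0,e_2,\dots,e_K\}$ isolates treatment $1$. On either design, consider any algorithm that finds the best treatment with probability $1-\delta$ whenever homogeneity is exact and $P$ is invertible. For every $\eps>0$, the last construction gives an $\eps$-homogeneous environment in which that algorithm selects the \emph{worst} treatment with probability $1-\delta$.
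\end{remark}

\section{BRACE on a Staircase}
\label{sec:brace}

Now let each unit carry an observed context $w\in[S]$, drawn with probability $\nu(w)\ge\nu_{\min}>0$. All earlier quantities are defined conditionally on $w$. For a finite class $\Pi$ of treatment policies, let $\Vs(\pi)=\sum_w\nu(w)\mu_{\pi(w)}(w)$. Let $\Delta$ be the gap between the best and second-best values, and let $L=\max_w\norm{P(w)^{-1}}_\infty$.

The procedure below is the treatment-learning version of BRACE~\cite{brace}. We have changed only the recommendations and some details of the intervals.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: BRACE with staircase recommendations}\smallskip

Draw recommendations uniformly from a staircase. At each time $t_r=2^r$, $r\ge0$:
\begin{enumerate}[leftmargin=1.5em]
\item Compute the empirical $\hat\nu$, $\hat P(w)$, and $\hat g(w)$. Let $N(w)$ be the smallest count of a recommendation in context $w$. With $\lambda=\log(10SK(r+1)^2/\delta)$, set
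\[
a(w)=\sqrt{\tfrac{2(K+\lambda)}{N(w)}},\qquad b(w)=\sqrt{\tfrac{\lambda}{2N(w)}},\qquad d=\sqrt{\tfrac{2(S+\lambda)}{t_r}}.
\]
\item Certify $w$ if $N(w)\ge1$, $\hat P(w)$ is invertible, and $\norm{\hat P(w)^{-1}}_\infty a(w)\le1/2$. In that case give treatment $x$ the interval with endpoints
\[
(\hat P(w)^{-1}\hat g(w))_x\pm\norm{\hat P(w)^{-1}}_\infty\bigl(a(w)+b(w)\bigr),
\]
each clipped to $[0,1]$. Otherwise use $[0,1]$.
\item Average the endpoints for $\pi(w)$ with weights $\hat\nu(w)$, and widen by $d$ on each side, to obtain $[\LCB_r(\pi),\UCB_r(\pi)]$.
\item Stop and return $\hat\pi$ if $\LCB_r(\hat\pi)>\UCB_r(\pi)$ for all $\pi\ne\hat\pi$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Guarantees under approximate homogeneity]\label{thm:brace}
Suppose that in every context Assumption~\ref{asm:hom} holds and $P(w)$ is invertible. Let $\rho=(K-1)\eps\le1$. With probability at least $1-\delta$:
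\begin{enumerate}[leftmargin=2em]
\item \textbf{Inference.} $\LCB_r(\pi)-\rho\le\Vs(\pi)\le\UCB_r(\pi)+\rho$ for all $r$ and $\pi$.
\item \textbf{Deployment.} Any returned policy has $\Vs(\hat\pi)\ge\max_\pi\Vs(\pi)-\rho$.
\item \textbf{Identification.} If $\Delta>\rho$, the algorithm returns the best policy after
\[
\tilde{\mathcal O}\!\left(\frac{K^2L^2}{\nu_{\min}(\Delta-\rho)^2}\right)
\]
rounds, where $\tilde{\mathcal O}$ hides logarithmic factors.
\end{enumerate}
\end{theorem}

\begin{proof}
An empirical distribution of $n$ draws on $k$ points has $\ell_1$ error at least $s$ with probability at most $2^ke^{-ns^2/2}$~\cite{weissman2003}. Apply this to $\hat\nu$ and, conditionally on the counts, to each row of $\hat P(w)$. Apply Hoeffding's inequality to each $\hat g_z(w)$ and Chernoff's inequality to each count. Outside an event of probability $\sum_r5SKe^{-\lambda}\le\delta$, every phase satisfies
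\[
\norm{\hat\nu-\nu}_1\le d,\qquad\norm{\hat P(w)-P(w)}_\infty\le a(w),\qquad\norm{\hat g(w)-g(w)}_\infty\le b(w),
\]
and $N(w)\ge t_r\nu_{\min}/(2K)$ whenever $t_r\nu_{\min}\ge8K\lambda$.

In a certified context,
\[
\hat P^{-1}\hat g-\beta=\hat P^{-1}\bigl[(\hat g-g)-(\hat P-P)\beta\bigr].
\]
The rows of $\hat P-P$ sum to zero, and $\osc(\beta)\le1+\rho\le2$ by Proposition~\ref{prop:bias}. So the bracket has norm at most $a+b$. Let $\tilde\beta$ be $\beta$ clipped to $[0,1]$. Then every local interval contains the corresponding coordinate of $\tilde\beta$, and every policy interval contains $\tilde V(\pi)=\sum_w\nu(w)\tilde\beta_{\pi(w)}(w)$.

Each $\tilde\beta_x-\mu_x$ lies between $0$ and $h_x$. By Proposition~\ref{prop:bias}, the set $\{0,h_1,\dots,h_K\}$ has diameter at most $\rho$. Hence $\tilde V$ and $\Vs$ differ by at most $\rho$, both for a single policy and for a difference of two policies. A returned policy maximizes $\tilde V$, so the first two claims follow.

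If $\Delta>\rho$, the best policy maximizes $\tilde V$ with gap at least $\Delta-\rho$. Once $a(w)\le1/(4L)$, a Neumann series gives $\norm{\hat P(w)^{-1}}_\infty\le4L/3$, and $w$ is certified. Since $b\le a/2$, each policy interval then has width at most $4L\max_wa(w)+2d$. The algorithm stops once this is below $(\Delta-\rho)/2$. The bound on $N(w)$ and the inequality $S\le1/\nu_{\min}$ give the stated time.
\end{proof}

Instrument strength now affects only how long the learner must wait. In the regime of small incentives, the staircase also costs little in strength.

\begin{proposition}[The cost under small incentives]\label{prop:cost}
Fix a population, and let $\sigma(v)$ be its vector of choice probabilities under incentive vector $v$. Suppose that $\sigma$ is differentiable at $0$, with Jacobian $J$ of rank $K-1$. Let $L_{\mathrm{one}}(b)$ and $L_{\mathrm{stair}}(b)$ be the values of $\norm{P^{-1}}_\infty$ for the designs $b\,e_z$ and $b\,(e_1+\dots+e_z)$. Then
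\[
\limsup_{b\downarrow0}\,L_{\mathrm{stair}}(b)/L_{\mathrm{one}}(b)\le2 .
\]
\end{proposition}

\begin{proof}
We have $J\one=0$ and $\one^\top J=0$, so $J$ is invertible on $\one^\perp$. Write either design as $b\,v(z)$. On $\one^\perp$, the map $\alpha\mapsto b^{-1}\sum_z\alpha_z\sigma(bv(z))$ converges to the invertible map $\alpha\mapsto J\sum_z\alpha_zv(z)$. Row $x$ of $P^{-1}$ sums to one and solves $\sum_z\alpha_z\sigma(bv(z))=e_x$. So $b$ times this row converges to the $\alpha^*\in\one^\perp$ with $J\sum_z\alpha^*_zv(z)=e_x-\sigma(0)$.

Let $\phi\in\one^\perp$ solve $J\phi=e_x-\sigma(0)$. The first design has $\alpha^*=\phi$. The second has $\alpha^*_z=\phi_z-\phi_{z+1}$, with cyclic indices, and its $\ell_1$ norm is at most $2\norm\phi_1$. Take the maximum over $x$, noting that $\phi\ne0$ for some $x$.
\end{proof}

This comparison does not extend to large incentives. If everyone obeys, the one-at-a-time design has $P=I$ and no bias, while a staircase still leaves choices to the units and may even be singular.

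\section{Extra Recommendations and the Limits of Rescue}
\label{sec:extra}

We return to a single context and allow $|\Z|>K$. Two lemmas turn linear identities into lower bounds on $\omega$.

\begin{lemma}[Hidden perturbations]\label{lem:hidden}
Consider finitely many classes $i$, with masses $p_i>0$ summing to one, types $c_i$ that cover $\Cc$, and vectors $n_i\in\R^K$ such that
\begin{equation}\label{eq:hidden}
\sum_ip_iM_{c_i}\diag(n_i)=0 .
\end{equation}
Let $\bar n=\sum_ip_in_i$. If $t>0$ satisfies $t\max_i\norm{n_i}_\infty<1/2$ and $t\max_i\osc(n_i-\bar n)<\eps$, then $\omega(\eps)\ge t\osc(\bar n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:span}(iii), an arbitrarily small change in the masses makes $P$ have rank $K$. Rescale each $n_i$ so that $p_in_i$ stays fixed. This preserves~\eqref{eq:hidden} and $\bar n$, and a small enough change preserves the two strict inequalities.

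Give class $i$ binary rewards with means $\frac12\one\pm tn_i$. Both signs give $Q=P/2$, so the two environments are equivalent. Averaging over classes of the same type cannot increase the oscillation bound, so both are $\eps$-homogeneous. Their population means are $\frac12\one\pm t\bar n$.
\end{proof}

\begin{lemma}[Sliding populations]\label{lem:slide}
Let $f\in\R^K$ be nonconstant, with maximizing set $H^+$ and minimizing set $H^-$. For all large $R$ there are a distribution $q$ with full support on $\Cc$ and a finitely supported random vector $u$ such that, as functions of $z$,
\[
(P(q)f)_z\equiv\frac1{2R}\,\E\Bigl[\max_{x\in H^+}(u_x+v_x(z))-\max_{x\in H^-}(u_x+v_x(z))\Bigr].
\]
\end{lemma}

\begin{proof}
Let $u$ be uniform on a finite set that contains, for each type, an interior point of the region generating it. Let $s$ be independent and uniform on $[-R,R]$. The law $q$ of $C_{u+sf}$ has full support. The function $s\mapsto\max_x(u_x+sf_x+v_x(z))$ is piecewise linear, with slope $f(C_{u+sf}(z))$ almost everywhere. For large $R$, the maximum at $s=\pm R$ is attained in $H^\pm$. Integrating the slope over $[-R,R]$ gives the formula.
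\end{proof}

\begin{theorem}[Limits for all designs]\label{thm:extra}
\leavevmode
\begin{enumerate}[leftmargin=2em]
\item \textbf{The constant is optimal.} Every design satisfies $\liminf_{\eps\downarrow0}\omega(\eps)/\eps\ge K-1$. For a staircase, $\omega(\eps)/\eps$ therefore tends to $K-1$.
\item \textbf{Short lists are unstable.} If every recommendation is a list of fewer than $\lfloor K/2\rfloor$ treatments, then $\inf_{\eps>0}\omega(\eps)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $f_x=x$. Lemma~\ref{lem:slide} gives $q$ with $(P(q)f)_z\equiv(v_K(z)-v_1(z))/(2R)$. For $j<K$, let $q^j$ be the type distribution of units who only take $j$ or $j+1$, with $u_{j+1}-u_j$ uniform on $[-R,R]$. For large $R$ and every $n\in\R^K$,
\[
(P(q^j)n)_z\equiv(n_{j+1}-n_j)\,\frac{v_{j+1}(z)-v_j(z)}{2R}.
\]
For small $\eta>0$, form the following classes:
\begin{itemize}[leftmargin=2em]
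\item for each $j<K$, masses $\eta q^j_c$, with $n=f-(1+\eta)\one_{\{j+1,\dots,K\}}$;
\item masses $\eta^2q_c$, with $n=f+s_c\one$, where the scalars $s_c$ are chosen below;
\item the remaining mass on a constant type, with $n=f$.
\end{itemize}
When all $s_c=0$, the row sums of the matrix in~\eqref{eq:hidden} are, modulo a constant,
\[
-\eta^2\sum_{j<K}\frac{v_{j+1}(z)-v_j(z)}{2R}+\eta^2\,\frac{v_K(z)-v_1(z)}{2R}=0 .
\]
By Lemma~\ref{lem:span}(ii) and the full support of $q$, some choice of the $s_c$ makes~\eqref{eq:hidden} hold.

Here $\bar n\equiv f+O(\eta)$. So $\osc(\bar n)\ge K-1-O(\eta)$ and $\osc(n_i-\bar n)\le1+O(\eta)$, with constants depending only on $K$. For fixed $\eta$, Lemma~\ref{lem:hidden} gives
\[
\liminf_{\eps\downarrow0}\frac{\omega(\eps)}\eps\ge\frac{K-1-O(\eta)}{1+O(\eta)}.
\]
Now let $\eta\to0$. Theorem~\ref{thm:main} supplies the matching upper bound for a staircase.

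\emph{Part 2.} Fix $T$ with $|T|=\lfloor K/2\rfloor$, let $f=\one_T$, and take $q$ from Lemma~\ref{lem:slide}. As a function of the recommended list $A$, the vector $P(q)f$ is a function of $A\cap T$ plus a function of $A\cap T^c$. No list contains $T$ or $T^c$. Hence $A\cap T$ is determined by the restriction of $\one_A$ to $T$ modulo constants, and likewise for $T^c$.

Let $q^0$ be uniform on $\Cc_T\cup\Cc_{T^c}$. By Lemma~\ref{lem:span}(i), there are vectors $d_c$ with $\sum_cq^0_cM_cd_c=P(q)f$. The left side of the next display therefore has zero row sums. By Lemma~\ref{lem:span}(ii), there are scalars $s_c$ with
\[
\sum_cq^0_cM_c\diag(d_c)-\sum_cq_cM_c\diag(f)=\sum_cq_cs_cM_c .
\]
For $0<\eta\le1/2$, form the following classes:
\begin{itemize}[leftmargin=2em]
\item masses $\eta q_c$, with $n=f+s_c\one$;
\item masses $(1-\eta)q^0_c$, with $n=f-\I\{c\in\Cc_T\}\one-\frac\eta{1-\eta}d_c$.
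\end{itemize}
In the second family, $f-\I\{c\in\Cc_T\}\one$ vanishes on every treatment that $c$ takes. So~\eqref{eq:hidden} holds.

Neither $d_c$ nor $s_c$ depends on $\eta$. The vectors $n_i$ are thus bounded uniformly in $\eta$, and each satisfies $n_i\equiv f+O(\eta)$. Fix $t>0$ with $t\norm{n_i}_\infty<1/2$ for all $i$ and $\eta$. For any $\eps>0$, Lemma~\ref{lem:hidden} applies once $\eta$ is small and gives $\omega(\eps)\ge t(1-O(\eta))$. Hence $\omega(\eps)\ge t$.
\end{proof}

In particular, for $K\ge4$, adding a no-recommendation arm to the one-at-a-time design does not make it stable.

\begin{remark}[The list size is sharp for responsive populations]
Suppose that all lists of size at most $\lfloor K/2\rfloor$ are available, including the empty list. Suppose also that each nonempty list $A$ raises the take-up of $A$ by some $\pi_A>0$ relative to the empty list. This holds in the full-support populations used above. Consider two equivalent $\eps$-homogeneous environments, and split the sorted coordinates of $\mu-\mu'$ at any point. One side is an available list $A$. Every unit moved by $A$ goes from $A^c$ into $A$, so the two environments give
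\[
\pi_A\cdot(\text{gap at the split})\le\bigl|(P_{A\cdot}-P_{\emptyset\cdot})(\mu-\mu')\bigr|\le2\eps\pi_A .
\]
Hence $\frac12\osc(\mu-\mu')\le(K-1)\eps$. This design uses exponentially many recommendations to reach the bound that a staircase reaches with $K$.
\end{remark}

\section{Conclusion}

Under exact homogeneity, every square design with an invertible compliance matrix identifies the same treatment effects. Under approximate homogeneity, only the staircase keeps the error uniformly small, and its constant cannot be improved by adding recommendations. Certification controls the sampling error caused by weak instruments, while the design determines whether those instruments also magnify heterogeneity.

These results are worst-case statements within the additive choice model. For a particular population, another design may be stronger or less biased. The order of the stairs is also free, and it affects both $L$ and the chain lengths in~\eqref{eq:length}. Choosing that order from compliance data is a natural next problem.

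\end{document}
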